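# General Lotto Games with Scouts on a Noisy Channel: A Rank Principle and Exact Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study General Lotto games in which Blue's scout sees Red's allocation but must report it over a noisy channel. Blue may adapt the scout's code to the distribution that Red uses. For every channel and all budgets $B,R$, we prove that the value equals the optimum of a one-player problem involving only ranks. For informative channels, this is also the limiting value of a Colonel Blotto game with hard budgets, many small fields and two waves of scouts, where Blue knows nothing in advance.

We solve the problem at all budgets for a class of channels, using a random walk on a circle. The class contains the scouts of Brethouwer, van Ginkel and Lindelauf, and reports chosen from $k$ words, with or without uniform garbling. At equal budgets, $k$ reliable words are worth exactly a $k$-fold budget. For arbitrary channels we determine the value at $B=R$ and its slope as $B/R\to0$. For every finite channel, Red's winning probability has order $(R/B)^\alpha$ as $B/R\to\infty$, where $\alpha$ is the number of messages that the channel carries without error.

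## 1 Introduction

In the Colonel Blotto game of Borel (1921), two players divide their resources over several fields, and each field goes to the larger force. Roberson (2006) gave the basic equilibrium results for unequal budgets. The General Lotto game (Hart, 2008) imposes the budgets in expectation only. Its symmetric form also appears in Bell and Cover (1980) and Myerson (1993).

Brethouwer, van Ginkel and Lindelauf (2024) added reconnaissance to this game in order to weigh information against strength. Their scout tells Blue the exact size of Red's force with probability $u$, and otherwise tells him nothing. They solved the single-field game and proposed partial information and false signals as further problems.

An exact report leaves Blue a simple choice between matching Red and withdrawing. A coarse or unreliable report does not. Blue has to decide what the scout should try to say and how large a margin to add, while Red chooses the distribution that is hardest to describe. This paper treats that problem for an arbitrary communication channel between the scout and Blue.

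We ask two questions. First, what is the value of the game for a given channel, and how should it be played? Second, which property of a channel determines how much strength it replaces?

#### Relevant literature

Apart from Brethouwer et al. (2024), the closest work is that of Díaz-García, Paarporn and Marden (2024). They solve a General Lotto game with a noiseless binary sensor whose threshold is fixed and public, and they name finer signals and optimal thresholds as future work. Their budget constraint holds separately for each signal. Ours holds on average over the signals, and our code may be secret. Fuchs and Khargonekar (2012) study a sequential Blotto game with a sensor network.

Information about field values is compared with strength by Paarporn et al. (2019). See Paarporn and Marden (2026) for a survey of the area. Spying on an opponent's action in general games is studied by Solan and Yariv (2004) and Alon et al. (2013). In one model of the latter paper, as in our single-field game, the spy's questions are chosen after the opponent's mixed strategy is known.

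#### Main contributions and results

- **A rank principle (Theorem 2).** When Blue can adapt his code to Red's distribution, the game reduces, for every channel, to a one-player problem of guessing a uniform rank from above.
- **Exact values (Theorems 3 and 5).** We solve this problem at every budget ratio for channels with a concave noise profile, defined in Section 3.2. The formula of Brethouwer et al. is the case of an affine profile. For $k$ reliable words and $B\ge R$ the value is an elementary function.
- **Hard budgets (Theorem 4).** With many small fields, informative channels and two waves of scouts, the same values arise in the limit without advance knowledge of Red's strategy.
- **Information versus strength (Theorem 6).** Three different quantities govern the value when Blue is very weak, evenly matched or very strong. The last statement is for finite channels.

#### Overview of the paper

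Section 2 defines the game. Section 3 treats a single field and Section 4 many fields. Section 5 compares information with strength. Sections 6 and 7 interpret the results and discuss their limits.

## 2 Model, notation and assumptions

Blue and Red have budgets $B,R>0$. We put $b=B/R$ and $\rho=R/B$. Blue wins ties. The fractional part of $z$ is written $\{z\}$.

### 2.1 General Lotto with Scouts

Red allocates a random amount $X\ge0$ with $\mathbb EX\le R$. Blue observes $X$ with probability $u$ and then allocates $Y\ge0$, with $\mathbb EY\le B$. His payoff is $\mathbb P(Y\ge X)$.

**Theorem 1 (Brethouwer, van Ginkel and Lindelauf).** *The value of this game is $b$ if $b\le u$, is $\frac12(u+b)$ if $u\le b\le1$, and is $1-\frac{(1-u)^2}{2(b-u)}$ if $b>1$.*

The case $u=0$ is the General Lotto game. We use this theorem only for comparison.

### 2.2 General Lotto with a Channel

A *channel* $W$ is a Markov kernel between standard Borel spaces. On input $a$ it produces a signal $S$ with law $W_a$. It is *finite* if both spaces are finite, and *informative* if the laws $W_a$ are not all equal.

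A *scheme* consists of a random key $\omega$, an encoder $e$ and a decoder $d$, both measurable. The key is shared by Blue and his scout and is independent of $X$. The scout sends $a=e(X,\omega)$, Blue receives $S\sim W_a$, and the output is $Y=d(S,\omega)$. All private randomisation can be included in the key. Hence a mixture of schemes is a scheme, and so is a scheme preceded and followed by randomised maps.

In the game $GL\text{-}C(B,R,W)$, Red chooses the law of $X\ge0$. Blue knows this law, but not the draw, and chooses a scheme with output $Y\ge0$. The value is
$$V_W(b)=\inf_{\mathbb EX\le R}\ \sup_{\mathbb EY\le B}\ \mathbb P(Y\ge X).$$
By scaling, it depends on the budgets only through $b$.

We make two observations about this definition.

- Blue's budget is measured against the law that Red actually uses. Brethouwer et al. require a single strategy that is affordable against every law. Our upper bounds remain valid under their stricter rule. Section 4 derives our rule from a game with hard budgets.
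- A sensor that Blue cannot adjust is a channel used with a prescribed encoder. Our upper bounds therefore cover such sensors too.

## 3 General Lotto with a Channel: Single Field

We first remove Red from the problem. We then solve the remaining problem for a class of channels, in three cases that are combined in Theorem 3.

### 3.1 The rank principle

Let $U$ be uniform on $(0,1)$, and consider schemes with input $U$ and output $T\in[0,1]$. Call such a scheme *$b$-admissible* if
$$\mathbb P(T>r)\le b(1-r)\qquad\text{for all }r\in[0,1].\tag{1}$$
Let $A_W(b)$ be the supremum of $\mathbb P(T\ge U)$ over all $b$-admissible schemes.

**Theorem 2 (Rank principle).** *For every channel $W$ and every $b>0$,*
$$V_W(b)=A_W(b).$$
*Moreover, for every $\eta>0$ there is a positive random variable $\xi$ with finitely many values such that every scheme with input $\xi$ satisfies*
$$\mathbb P(Y\ge\xi)-\mathbb EY+b\,\mathbb E\xi\le V_W(b)+\eta.\tag{2}$$

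*Proof.* **Claim 1: against every law of Red, Blue can obtain at least $A_W(b)$, up to an arbitrarily small error.**

Let $F$ be the distribution function of $X$, and let $\varphi(r)=\inf\{x\ge0:F(x)\ge r\}$. Using an independent uniform variable $\omega'$, the scout computes
$$U=F(X-)+\omega'\,\bigl(F(X)-F(X-)\bigr).$$
This is the distributional transform: $U$ is uniform and $\varphi(U)=X$ almost surely (Rüschendorf, 2009).

Apply an admissible scheme to $U$, and let Blue allocate $Y=\varphi(T)$. By (1) we have $T<1$ almost surely, so $Y$ is finite. Also
$$\mathbb EY=\int_0^\infty\mathbb P(T>F(x))\,dx\le b\int_0^\infty(1-F(x))\,dx=b\,\mathbb EX\le B.$$
Since $T\ge U$ implies $Y\ge X$, Claim 1 follows.

**Claim 2: Red can hold Blue to $A_W(b)$, up to an arbitrarily small error.**

Fix $m$ and put $r_j=j/m$. Let $A^{(m)}$ be the supremum of $\mathbb P(T\ge U)$ over schemes with $T\in\{r_0,\dots,r_m\}$ that satisfy (1) at the points $r_j$ only.

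Given such a scheme, feed it $\{U+1/m\}$ and replace its output by $T'=\max(T-1/m,0)$. For $r_j\le r<r_{j+1}$,
$$\mathbb P(T'>r)=\mathbb P(T>r_{j+1})\le b(1-r).$$
The new scheme is thus admissible. It succeeds whenever the old one does and $U<1-1/m$. Therefore $A^{(m)}\le A_W(b)+1/m$.

The vectors $(\mathbb P(T\ge U),\mathbb P(T>r_0),\dots,\mathbb P(T>r_{m-1}))$ of all grid-valued schemes form a convex set. The scheme $T=0$ satisfies the $m$ constraints strictly. By Lagrange duality there are $\lambda_j\ge0$ such that every grid-valued scheme satisfies
$$\mathbb P(T\ge U)-\sum_{j<m}\lambda_j\bigl[\mathbb P(T>r_j)-b(1-r_j)\bigr]\le A^{(m)}.$$
Adding $1/(bm^2)$ to each $\lambda_j$ makes them positive and raises the left side by at most $1/m$. With these new multipliers, define $\psi(r)=\sum_{j<m}\lambda_j\mathbf 1(r>r_j)$. Then
$$\mathbb P(T\ge U)-\mathbb E\psi(T)+b\,\mathbb E\psi(U)\le A^{(m)}+1/m.$$

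Let $\xi=\psi(U)$. Given any scheme with input $\xi$ and output $Y$, let $T$ be the largest $r_j$ with $\psi(r_j)\le Y$. This is a grid-valued scheme with input $U$, and $\psi(T)\le Y$. Since $\xi=\psi(\lceil mU\rceil/m)$, the event $Y\ge\xi$ implies $T\ge U$. Hence
$$\mathbb P(Y\ge\xi)-\mathbb EY+b\,\mathbb E\xi\le A^{(m)}+1/m\le A_W(b)+2/m.$$
In units where $R=\mathbb E\xi$, Blue's constraint reads $\mathbb EY\le b\,\mathbb E\xi$. Taking $m$ large proves Claim 2 and (2). ∎

For a finite channel, $A^{(m)}$ is the value of a finite linear program, because only $\lceil mU\rceil$ needs to be encoded. The proof shows that it is within $1/m$ of $V_W(b)$.

### 3.2 Noise profiles

A *profile* is a concave, nondecreasing, Lipschitz function $H:[0,1]\to[0,1]$ with $H(1)=1$. Put $u=H(0)$. Let $h$ be the left derivative of $H$ on $(0,1]$, extended with period one. Let $N\in[0,1)$ have distribution function $H$, so that $N$ has an atom $u$ at zero and density $h$ elsewhere. We always take $N$ independent of the other variables.

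- $W$ is *$H$-bounded* if there is a probability measure $q$ on the signals with $W_a(E)\le H(q(E))$ for all inputs $a$ and events $E$.
- $W$ *realises* $H$ if some scheme turns every input $t\in[0,1)$ into an output distributed as $\{t+N\}$.

If both hold, we say that $W$ *has profile $H$*. The first condition limits how well a signal can be distinguished from a reference signal. This device is familiar from converse bounds in channel coding (Polyanskiy, Poor and Verdú, 2010).

**Example 1 (additive noise).** The channel $t\mapsto\{t+N\}$ has profile $H$. Take $q$ uniform and use that $h$ is nonincreasing on $(0,1]$. Thus every profile occurs.

**Example 2 (all-or-nothing scout).** A real number is delivered with probability $u$, and otherwise Blue receives a blank. The profile is $H(r)=u+(1-u)r$. For boundedness, let $q$ be the point mass at the blank. To realise $H$, replace a blank by a uniform point.

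**Example 3 ($k$ words).** The scout sends one of $k$ words. With probability $\pi$ it is delivered. Otherwise it is replaced, without warning, by a uniformly random word. The profile is
$$H(r)=\pi\min(kr,1)+(1-\pi)r.$$
For boundedness, take $q$ uniform. To realise $H$, let $\omega$ be uniform and let word $j$ stand for the point $\{\omega+j/k\}$. The scout names the first such point at or after $t$ on the circle. This is dithered quantisation (Roberts, 1962).

For a measure $\nu$, write $(h*\nu)(t)=\int h(t-t')\,\nu(dt')$. If $\tau$ has law $\nu$ on $[0,1)$, then $\{\tau+N\}$ has law $u\nu+(h*\nu)(t)\,dt$.

Let $0<s\le1$, and let $\nu=p\delta_0+f(t)\,dt$ be a probability measure on $[0,s)$, with $p=0$ unless $s=1$. We call $(s,\nu)$ *balanced* if
$$(h*\nu)(t)=(b-u)f(t)\qquad\text{for almost all }t\in(0,s).\tag{3}$$
In that case the law of $\{\tau+N\}$ agrees with $b\nu$ on $(0,s)$. Define
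$$G(t)=\mathbb P(s-\tau\le t)\qquad(0\le t\le1),$$
and extend $G$ by $G(t+1)=G(t)+1$. Note that $G(0)=0$ and that $G=1$ on $[s,1]$.

**Lemma 1 (Red's strategy).** *Let $W$ be $H$-bounded, let $(s,\nu)$ be balanced, and let $\tau\sim\nu$. Then $V_W(b)\le v:=\mathbb P(\tau+N<s)$. If $v<1$, Red secures this bound by playing the multiple of $G(\tau)$ that has mean $R$.*

*Proof.* Put $\xi=G(\tau)$. We show that every scheme with input $\xi$ satisfies
$$\mathbb EY+\mathbb P(Y<\xi)\ge1-v+b\,\mathbb E\xi.\tag{4}$$
If $\mathbb E\xi>0$, the lemma follows by choosing units with $R=\mathbb E\xi$. If $\mathbb E\xi=0$, then (4) with $Y=0$ gives $v=1$.

Replacing $Y$ by $0$ whenever $Y\ge1$ does not increase the left side of (4). So we assume $Y\in[0,1)$.

*Step 1: a bound for each allocation.* Let $\bar q$ be the law of $d(S,\omega)$ when $S\sim q$ is independent of $\omega$. By $H$-boundedness and Jensen's inequality,
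$$\mathbb P(Y\in E\mid\xi=x)\le H(\bar q(E)).$$
Put $Q(z)=\lfloor z\rfloor+\bar q([0,\{z\}))$. Given $\xi=x$, the variable $\tilde Y=Y+\mathbf 1(Y<x)$ lies in $[x,x+1)$. For $x<z\le x+1$, we have $\tilde Y<z$ exactly when $Y$ lies in the arc $[x,z)$ modulo one. This arc has $\bar q$-measure $Q(z)-Q(x)$, so
$$\mathbb E[\tilde Y\mid\xi=x]\ge x+1-\int_x^{x+1}H\bigl(Q(z)-Q(x)\bigr)\,dz.$$

Now let $x=G(t)$. The map $z\mapsto t'=\min\{r:G(r)\ge z\}$ sends Lebesgue measure on $(x,x+1]$ to $dG$ on $(t,t+1]$, and $z\le G(t')$. The function $\Delta(t)=Q(G(t))-t$ is bounded and has period one. Monotonicity and concavity of $H$ give
$$H\bigl(Q(z)-Q(x)\bigr)\le H\bigl(t'-t+\Delta(t')-\Delta(t)\bigr)\le H(t'-t)+h(t'-t)\bigl(\Delta(t')-\Delta(t)\bigr).$$
As $N$ has no atoms outside zero,
$$G(t)+1-\int_{(t,t+1]}H(t'-t)\,dG(t')=\mathbb E\,G(t+N).$$
Average over $t\sim\nu$. By periodicity we obtain $\mathbb E\tilde Y\ge\mathbb E\,G(\tau+N)-J$, where
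$$J=\int\nu(dt)\int_{(0,1]}h(t'-t)\bigl(\Delta(t')-\Delta(t)\bigr)\,dG(t').$$

*Step 2: $J$ vanishes for every scheme.* On $(0,1]$, the measure $dG$ is the law of $s-\tau$. With $g=h*\nu$, we therefore have
$$\int h(t'-t)\,\nu(dt)=g(t'),\qquad\int_{(0,1]} h(t'-t)\,dG(t')=g(s-t).$$
It follows that
$$J=\mathbb E\bigl[g(s-\tau)\bigl(\Delta(s-\tau)-\Delta(\tau)\bigr)\bigr].$$
An atom of $\nu$ contributes nothing, since then $s=1$ and $\Delta(1)=\Delta(0)$. By (3), the remainder equals
$$(b-u)\int_0^sf(t)f(s-t)\bigl(\Delta(s-t)-\Delta(t)\bigr)\,dt.$$
The substitution $t\mapsto s-t$ changes the sign of this integral. Hence $J=0$.

*Step 3: evaluation.* Since $\tau+N<s+1$,
$$G(\tau+N)=\mathbf 1(\tau+N\ge s)+G(\{\tau+N\})\,\mathbf 1(\{\tau+N\}<s).$$
By balance and $G(0)=0$, its expectation is $1-v+b\,\mathbb E\xi$. This proves (4). ∎

**Lemma 2 (Blue's strategy).** *Let $W$ realise $H$. Let $\tau$ have an atomless law $\nu$ on $[0,s)$, where $s\le1$, and suppose that the law of $\{\tau+N\}$ is at most $b\nu$ on $[0,s)$. Then some $b$-admissible scheme has $\mathbb P(T\ge U)\ge\mathbb P(\tau+N<s)$.*

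*Proof.* Let $F$ be the distribution function of $\nu$. The scout transmits $\tau=F^{-1}(U)$, and Blue obtains $t'=\{\tau+N\}$. He puts $T=F(t')$ if $t'<s$, and $T=0$ otherwise. Then
$$\mathbb P(T>r)\le b\,\nu(F>r)=b(1-r).$$
If $\tau+N<s$, then $T\ge F(\tau)=U$. ∎

### 3.3 Case 1: $1<B/R$

Let $N_1,N_2,\dots$ be independent copies of $N$. Let $L$ be independent of them, with $\mathbb P(L=n)=(1-\rho)\rho^n$ for $n\ge0$. Define
$$Z=N_1+\dots+N_L,\qquad v_H(b)=1-(b-1)\,\mathbb E\lfloor Z\rfloor.$$

**Lemma 3.** *Let $\nu$ be the law of $\tau=\{Z\}$. Then $(1,\nu)$ is balanced and $\mathbb P(\tau+N<1)=v_H(b)$. If $W$ realises $H$, then $V_W(b)\ge v_H(b)$.*

*Proof.* For $0\le\eta<1$, put $Z_\eta=Z+\eta U'$, with $U'$ an independent uniform variable. Conditioning on whether $L=0$ gives
$$\operatorname{Law}(Z_\eta)=(1-\rho)\operatorname{Law}(\eta U')+\rho\operatorname{Law}(Z_\eta+N).\tag{5}$$
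Hence $\mathbb E\lfloor Z_\eta+N\rfloor=b\,\mathbb E\lfloor Z_\eta\rfloor$, and so
$$\mathbb P(\{Z_\eta\}+N\ge1)=(b-1)\,\mathbb E\lfloor Z_\eta\rfloor.$$
For $\eta=0$, reducing (5) modulo one gives
$$(b-u)\nu=(b-1)\delta_0+(h*\nu)(t)\,dt.$$
This proves the first two assertions, with $p=(b-1)/(b-u)$.

For $\eta>0$, the law of $\{Z_\eta\}$ is atomless. By (5) it satisfies the hypothesis of Lemma 2 with $s=1$. Theorem 2 gives $V_W(b)\ge1-(b-1)\mathbb E\lfloor Z_\eta\rfloor$. Now let $\eta\downarrow0$, using right-continuity of the floor and dominated convergence. ∎

### 3.4 Case 2: $u<B/R\le1$

**Lemma 4.** *There are $s\in(0,1]$ and a probability density $f$ on $[0,s)$ such that*
$$\int_0^sh(t-t')f(t')\,dt'=(b-u)f(t)\qquad\text{for almost all }t\in(0,s).\tag{6}$$
*Let $\tau$ have density $f$, and put $v_H(b)=\mathbb P(\tau+N<s)$. If $W$ realises $H$, then $V_W(b)\ge v_H(b)$.*

*Proof.* Let $K_s$ be the operator on $L^2[0,1]$ with kernel $h(t-t')\mathbf 1(t<s,\,t'<s)$. These operators are Hilbert–Schmidt, preserve nonnegative functions, and depend continuously on $s$ in norm. The spectral radius is norm-continuous on compact operators (Newburgh, 1951).

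The radius is $0$ at $s=0$. It is $1-u$ at $s=1$, because $\|K_1\|\le\int_0^1h=1-u$ and constants are eigenfunctions with this eigenvalue. So it equals $b-u>0$ for some $s$.

By the theorem of Krein and Rutman (1948), a compact positivity-preserving operator on $L^2$ with positive spectral radius has a nonnegative eigenfunction for that radius. Normalising this function gives $f$.

The pair $(s,f\,dt)$ is balanced and atomless. Lemma 2 and Theorem 2 give the last assertion. ∎

### 3.5 Case 3: $B/R\le u$

**Lemma 5.** *We have $V_W(b)\le b$, with equality if $W$ realises $H$.*

*Proof.* If Red plays $X=R$, Markov's inequality gives $\mathbb P(Y\ge R)\le b$.

Conversely, the uniform law on $[0,s)$ satisfies the hypothesis of Lemma 2 with $b'=u+s\|h\|_\infty\ge b$ in place of $b$. The resulting scheme succeeds with probability at least $u$. Use it with probability $b/b'$, and put $T=0$ otherwise. This scheme is $b$-admissible, so $V_W(b)\ge ub/b'$. Let $s\downarrow0$. ∎

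### 3.6 Solution of $GL\text{-}C$

Lemmas 1, 3, 4 and 5 together give the following result.

**Theorem 3.** *Let $W$ have profile $H$, and let $u=H(0)$. Then*
$$V_W(b)=v_H(b)=\begin{cases}b,&b\le u,\\[1mm]\displaystyle\int_0^sH(s-t)f(t)\,dt,&u<b\le1,\\[3mm]1-(b-1)\,\mathbb E\lfloor Z\rfloor,&b>1,\end{cases}$$
*where $(s,f)$ solves (6) and $Z$ is the geometric sum of Section 3.3. An optimal strategy for Red is $X=R$ in the first case, and the strategy of Lemma 1 in the other two whenever the value is below one.*

*Every $H$-bounded channel satisfies $V_W\le v_H$, and every channel that realises $H$ satisfies $V_W\ge v_H$.*

Applying the theorem to Example 1 shows that $v_H(b)$ does not depend on the chosen solution of (6). At $b=1$ we may take $s=1$ and $f=1$, which gives $v_H(1)=1-\mathbb EN$.

**Remark 1 (Comparison with known results).** In Example 2 the density $h=1-u$ is constant. In Case 2, $f$ is therefore uniform and $s=(b-u)/(1-u)$. The value is
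$$u+\tfrac12(1-u)s=\tfrac12(u+b).$$
In Case 1, $\tau$ is uniform with probability $(1-u)/(b-u)$ and is zero otherwise. Hence
$$\mathbb P(\tau+N\ge1)=\frac{(1-u)^2}{2(b-u)}.$$
We recover the values in Theorem 1, and $G(\tau)$ gives the strategies for Red found by Brethouwer et al. For their scout, the two budget rules of Section 2.2 thus lead to the same value.

## 4 Many Fields and Hard Budgets

### 4.1 The game

Let $\mathcal W$ be a finite set of informative channels. There are $n$ fields with worths $w_i>0$ summing to one, and field $i$ has a channel $W_i\in\mathcal W$. Each field has one scout, who sees that field only and uses its channel once. The channels act independently.

1. Red secretly chooses $x\in[0,\infty)^n$ with $\sum_i x_i\le R$.
2. Blue chooses a set of fields and encoders for their scouts, and receives their signals.
3. Blue chooses encoders for the remaining scouts and receives their signals.
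4. Blue chooses $y\in[0,\infty)^n$ with $\sum_i y_i\le B$ and earns $\sum_iw_i\mathbf 1(y_i\ge x_i)$.

Both players may randomise, and neither knows the other's strategy. The budgets hold surely.

### 4.2 Value of the game

**Theorem 4.** *Fix $\mathcal W$, $b>0$ and $\varepsilon>0$. There is $\delta>0$ such that, whenever $\max_iw_i\le\delta$, Blue can guarantee an expected payoff of at least $\bar V-\varepsilon$ and Red can hold him to $\bar V+\varepsilon$, where*
$$\bar V=\sum_iw_iV_{W_i}(b).$$

*Proof.* Take $R=1$ and $B=b$. Fix $\eta<1/2$ with $1/\eta$ an integer. The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ and depend only on $\mathcal W,b,\eta$. We use $\sum_i w_i^2\le\delta$ in all variance estimates.

**Claim 1: Red can hold Blue to $\bar V+(1+b)\eta+o(1)$.**

For each channel in $\mathcal W$, fix a law satisfying (2). Let $\xi_1,\dots,\xi_n$ be independent with the corresponding laws, and put
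$$m=\sum_iw_i\mathbb E\xi_i,\qquad X_i=\frac{w_i\xi_i}{m+\eta}.$$
Red plays $X$ if $\sum_i X_i\le1$, and plays zero otherwise. By Chebyshev's inequality the exception has probability $O(\delta)$. It is therefore enough to bound Blue's payoff against $X$.

Represent each channel as a function of its input and independent noise. Fix $i$. Let $\omega$ collect Blue's randomness and the allocations and noise on all other fields. The encoder on field $i$ is determined by $\omega$, and $y_i$ is determined by $\omega$ and the signal from field $i$. Hence $(m+\eta)y_i/w_i$ is the output of a scheme with input $\xi_i$.

Multiply (2) by $w_i$ and sum over $i$. This gives
$$\sum_iw_i\,\mathbb P(y_i\ge X_i)\le\bar V+\eta+(m+\eta)b-bm,$$
which proves Claim 1.

**Claim 2: Blue can guarantee $\bar V-5\eta-o(1)$.**

Fix $x$ and let $\mathcal Z=\{0,\eta,2\eta,\dots,1/\eta\}$. If $x_i/w_i\le1/\eta$, let $z_i$ be this ratio rounded up to $\mathcal Z$. Otherwise put $z_i=0$ and regard the field as lost. Such fields have total worth at most $\eta$.

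Let $\mu(W,z)$ be the total worth of the fields with $W_i=W$ and $z_i=z$. Then $\sum_{W,z}z\,\mu(W,z)\le1+\eta$.

*First wave.* For each $W$, choose inputs $a,a'$ and an event $E$ with $W_a(E)\ne W_{a'}(E)$. Each field joins the first wave independently with probability $\eta$ and receives a uniform label $\ell_i\in\mathcal Z$. Its scout sends $a$ if $z_i=\ell_i$, and $a'$ otherwise. Consider
$$\frac{|\mathcal Z|}{\eta}\sum_iw_i\,\frac{\mathbf 1(S_i\in E)-W_{a'}(E)}{W_a(E)-W_{a'}(E)},$$
where the sum runs over first-wave fields with channel $W$ and label $z$. This is an unbiased estimate of $\mu(W,z)$ with variance $O(\delta)$.

Let $\hat\mu$ be the Euclidean projection of these estimates onto the polytope of nonnegative arrays that have the correct total worth for each $W$ and satisfy $\sum z\,\hat\mu(W,z)\le1+\eta$. The polytope contains $\mu$, so $\mathbb E\|\hat\mu-\mu\|_1=O(\sqrt\delta)$.

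*Second wave.* For each $W$ that occurs, fix a $b$-admissible scheme within $\eta$ of $A_W(b)$. Convert it, as in Claim 1 of Theorem 2, into a scheme for the law proportional to $\hat\mu(W,\cdot)$. The result is defined for all inputs in $\mathcal Z$ and has outputs in $\mathcal Z$.

Let $P(W,z)$ and $C(W,z)$ be its success probability and mean output on input $z$. Then
$$\sum\hat\mu P\ge\bar V-\eta,\qquad\sum\hat\mu C\le b(1+\eta).$$
Since $P\le1$ and $C\le1/\eta$, replacing $\hat\mu$ by $\mu$ changes each sum by at most $\|\hat\mu-\mu\|_1/\eta$.

Blue runs these schemes independently on the inputs $z_i$ of the second wave, obtaining outputs $Y_i$. He plans $y_i=w_iY_i$, but cancels each of these allocations independently with probability $2\eta$. First-wave fields receive nothing.

Given the first wave, the planned total has mean at most $b(1-\eta)+\|\hat\mu-\mu\|_1/\eta$ and variance $O(\delta)$. The plan is therefore affordable with probability $1-o(1)$. If it is not, Blue plays zero.

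Apart from $o(1)$, his expected shortfall from $\bar V$ is at most $\eta$ for the choice of schemes, $\eta$ for the fields regarded as lost, $\eta$ for the first wave and $2\eta$ for cancellations. All estimates are uniform in $x$. This proves Claim 2, and the theorem follows by taking $\eta$ small. ∎

**Remark 2 (Comparison with known results).** For all-or-nothing scouts, $\bar V$ is the upper bound that Brethouwer et al. prove for their multistage game. In their game Blue divides his budget before any report arrives, whereas here he divides it afterwards.

## 5 Measuring information versus strength

### 5.1 The value of $k$ words

Write $V_k(b)$ for the value with $k$ reliable words, which is Example 3 with $\pi=1$. Thus $V_1$ is the General Lotto value. No channel with $k$ possible signals does better than $V_k$, since the scout can simulate its noise.

Let $\theta=\theta(b)$ be the real solution of
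$$\frac{e^\theta-1}{\theta}=b,$$
with $\theta(1)=0$.

**Theorem 5.** *Let $k\ge1$.*

*(i) For $b\ge1$ and $\rho=1/b$,*
$$V_k(b)=1-\frac\rho{2k}+\frac{1-\rho}{k\rho}\sum_{\zeta^k=1,\ \zeta\ne1}\left(\frac12-\frac{(1-\rho)\zeta}{\zeta-e^{\rho(\zeta-1)}}\right).$$
*In particular, $V_k(1)=1-\frac1{2k}=V_1(k)$.*

*(ii) For fixed $k$, we have $1-V_k(b)\sim b^{-k}/(k+1)!$ as $b\to\infty$.*

*(iii) For every $b\ne1$,*
$$e^{-|\theta|}\,\frac{|b-1|}{e^{|\theta|k}-1}\ \le\ \min(b,1)-V_k(b)\ \le\ e^{|\theta|}\,\frac{|b-1|}{e^{|\theta|k}-1}.$$

*Proof.* Here $u=0$ and $N$ is uniform on $[0,1/k)$. For $b=1$ the value is $1-\mathbb EN$, as stated.

(i) Let $b>1$ and $M=\lfloor kZ\rfloor$. Let $\Sigma_n$ be a sum of $n$ independent uniform variables on $[0,1]$. The numbers $n!\,\mathbb P(\lfloor\Sigma_n\rfloor=j)$ are the Eulerian numbers, and Euler's generating function (see Petersen, 2015) reads
$$\sum_{n\ge0}\rho^n\,\mathbb Ez^{\lfloor\Sigma_n\rfloor}=\frac{z-1}{z-e^{\rho(z-1)}}\qquad(|z|\le1,\ z\ne1).$$
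Multiplying by $1-\rho$ gives $\mathbb Ez^M$. Since $\mathbb E\lfloor\Sigma_n\rfloor=(n-1)/2$ for $n\ge1$, we also have $\mathbb EM=\rho^2/(2(1-\rho))$. Finally,
$$\lfloor Z\rfloor=\left\lfloor\frac Mk\right\rfloor=\frac Mk-\frac1k\sum_{\zeta^k=1,\ \zeta\ne1}\left(\frac12-\frac{\zeta^M}{1-\zeta^{-1}}\right).$$
The second equality holds at $M=0$, and its two sides have the same increments in $M$. Take expectations and apply Theorem 3.

(ii) Theorem 3 gives
$$1-V_k(b)=(1-\rho)^2\sum_{n\ge1}\rho^{n-1}\,\mathbb E\lfloor\Sigma_n/k\rfloor.$$
The first nonzero term has $n=k+1$. Its coefficient is $\mathbb P(\Sigma_{k+1}\ge k)=1/(k+1)!$.

(iii) Let $(s,\nu)$ be the balanced pair of Lemma 3 or 4, let $\tau\sim\nu$, and put $\Xi=e^{\theta k(\tau+N)}$. By the choice of $\theta$, we have $\mathbb E\,\Xi=b\,\mathbb Ee^{\theta k\tau}$.

If $b>1$, then $1-V_k(b)=\mathbb P(\tau+N\ge1)$, and $\{\tau+N\}$ has law $b\nu-(b-1)\delta_0$. Hence
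$$b-1=\mathbb E\,\Xi-\mathbb Ee^{\theta k\{\tau+N\}}=(e^{\theta k}-1)\,\mathbb E\bigl[e^{\theta k\{\tau+N\}};\ \tau+N\ge1\bigr].$$
On the last event the integrand lies in $[1,e^\theta]$, which gives the bounds.

If $b<1$, then $\{\tau+N\}$ has law $b\nu$ on $[0,s)$. It follows that
$$\mathbb P(s\le\tau+N<1)=1-b,\qquad\mathbb P(\tau+N\ge1)=b-V_k(b).$$
It also follows that
$$\mathbb E\,\Xi=\mathbb E[\Xi;\ \tau+N<s]+e^{-\theta k}\,\mathbb E[\Xi;\ \tau+N\ge1].$$
Since $\theta<0$, this rearranges to
$$\mathbb E[\Xi;\ s\le\tau+N<1]=(e^{|\theta|k}-1)\,\mathbb E[\Xi;\ \tau+N\ge1].$$
On both events $\tau+N\in[s,s+1/k]$, so $\Xi$ varies by a factor of at most $e^{|\theta|}$. This gives the bounds. ∎

The geometric sum $Z$ and the exponent $\theta$ are those of the Pollaczek–Khinchine formula and Lundberg's inequality (see Asmussen and Albrecher, 2010). Part (iii) adapts the exponential argument behind that inequality.

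For one reliable yes-or-no answer and $B\ge R$, part (i) becomes
$$V_2(b)=\frac{5-2\rho}{4}-\frac{(1-\rho)^2\tanh\rho}{4\rho}.$$

### 5.2 Arbitrary channels

We attach three numbers to a channel.

- The *largest likelihood ratio* $\Gamma\in[1,\infty]$ is the supremum of $W_a(E)/W_{a'}(E)$ over inputs $a,a'$ and events $E$ with $W_a(E)>0$.
- The *circular error* $\kappa$ is the infimum of $\mathbb E\{T-U\}$ over all schemes with uniform input $U$ and output $T\in[0,1)$.
- For a finite channel, the *zero-error number* $\alpha$ is the largest number of inputs whose signal laws have pairwise disjoint supports (Shannon, 1956).

**Theorem 6.** *(i) For every channel,*
$$\lim_{b\to0}\frac{V_W(b)}b=\frac{\Gamma(\Gamma-1-\ln\Gamma)}{(\Gamma-1)^2},$$
*where the right side means $\frac12$ for $\Gamma=1$ and $1$ for $\Gamma=\infty$.*

*(ii) For every channel, $V_W(1)=1-\kappa$. At $B=R$, the uniform law on $[0,2R]$ is optimal for Red.*

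*(iii) For every finite channel there are $c_1,c_2>0$ such that, for all $b\ge1$,*
$$c_1b^{-\alpha}\le1-V_W(b)\le c_2b^{-\alpha}.$$

*Proof.* (i) For $1\le\gamma<\infty$, put $\beta_\gamma(r)=\gamma r/(\gamma r+1-r)$. The stated limit is $\int_0^1\beta_\Gamma$ when $\Gamma<\infty$, and $\int_0^1\beta_\gamma\to1$ as $\gamma\to\infty$.

If $\Gamma=\infty$, the upper bound follows from $\mathbb P(T\ge U)\le\mathbb P(T>0)\le b$ for admissible schemes. If $\Gamma<\infty$, changing the input of a scheme changes the probability of an event $\{T\in E\}$ by a factor of at most $\Gamma$. Therefore
$$\mathbb P(U\le r,\ T\in E)\le\beta_\Gamma(r)\,\mathbb P(T\in E).$$
Apply this with $E=((j-1)/m,j/m]$ and $r=j/m$, sum over $j$, and let $m\to\infty$. Together with (1), this gives
$$\mathbb P(T\ge U)\le\mathbb E\beta_\Gamma(T)=\int_0^1\beta_\Gamma'(r)\,\mathbb P(T>r)\,dr\le b\int_0^1\beta_\Gamma(r)\,dr.$$

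For the lower bound, choose $a,a',E$ with $p_1=W_a(E)\ge p_0=W_{a'}(E)>0$ and with $\gamma=p_1/p_0$ approaching $\Gamma$. If the denominator would be zero, replace $a'$ by a lottery that gives $a$ a small probability.

The key is a uniform $r\in(0,1)$. The scout sends $a$ if $U\le r$, and $a'$ otherwise. If $S\in E$, Blue puts $T=r$ with probability $b/(p_1r+p_0(1-r))$, which is at most one for $b\le p_0$. In all other cases $T=0$.

Given $r$, the event $T=r$ has probability $b$, so the scheme is admissible. It succeeds with probability $b\int_0^1\beta_\gamma$. Theorem 2 completes the proof of (i).

(ii) For $T\in[0,1)$ we have the identity
$$\mathbf 1(T\ge U)-T+U=1-\{T-U\}.\tag{7}$$
Take $B=R=\frac12$ and let Red play $U$. Given Blue's output $Y$, put $T=Y\mathbf 1(Y<1)$. Then $\mathbf 1(Y\ge U)-Y\le\mathbf 1(T\ge U)-T$. By (7),
$$\mathbb P(Y\ge U)\le1-\kappa+\mathbb EY-\mathbb EU\le1-\kappa.$$

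Conversely, take any scheme with output in $[0,1)$. Add an independent uniform key to its input and subtract the same key from its output, both modulo one. The error $\{T-U\}$ keeps its law and becomes independent of $U$. The new output $T$ is thus uniform, so the scheme is $1$-admissible. By (7), it succeeds with probability $1-\mathbb E\{T-U\}$.

(iii) The channel carries $\alpha$ reliable words, so the upper bound follows from Theorem 5(ii).

For the lower bound, let $p_*$ be the smallest positive transition probability. Put
$$\epsilon=\frac{p_*}{2b(\alpha+1)},\qquad\sigma=\sum_{j=0}^\alpha\epsilon^j\le2.$$
Red plays $\epsilon^{-j}$ with probability $\epsilon^j/\sigma$, for $j=0,\dots,\alpha$. In these units $R=(\alpha+1)/\sigma$ and $B=p_*/(2\epsilon\sigma)$.

Fix the key $\omega$. By the definition of $\alpha$, there are levels $i<j$ whose encodings have a common possible signal. If Blue allocates at least $\epsilon^{-j}$ after that signal, then
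$$\mathbb E[Y\mid\omega]\ge p_*\epsilon^{i-j}/\sigma\ge2B.$$
Otherwise $\mathbb P(Y<X\mid\omega)\ge p_*\epsilon^\alpha/\sigma$. By Markov's inequality, the first alternative has probability at most $\frac12$. Red therefore wins with probability at least $p_*\epsilon^\alpha/4$. ∎

### 5.3 Optimising information versus strength

We finish with a version of the weapons mix problem of Brethouwer et al. Let $R=1$. Blue has a total budget $D$. A unit of strength costs $1$, and a vocabulary of $k$ reliable words costs $c\ln k$, with $c>0$. He chooses $k$ to maximise $V_k(b)$, where $b=D-c\ln k>0$.

**Corollary 1.** *As $D\to\infty$, the optimal strength converges to the unique $b^*>1$ that satisfies $e^{\theta(b^*)}-b^*=c$.*

*Proof.* Put $\theta_+=\max(\theta,0)$ and $\Psi(b)=\theta_+(b)e^{-b/c}$. This function is continuous, vanishes on $(0,1]$ and tends to zero at infinity. For $b>1$,
$$(\ln\Psi)'(b)=\frac1{e^\theta-b}-\frac1c.$$
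Since $e^\theta-b=\sum_{n\ge1}n\theta^n/(n+1)!$ increases from $0$ to $\infty$, the unique maximiser of $\Psi$ is $b^*$.

For $b>1$ we have $b-1\ge\theta/2$ and $e^{\theta k}-1\le\theta ke^{\theta k}$. Theorem 5(iii) then gives
$$1-V_k(b)\ge\frac{e^{-\theta_+(k+1)}}{2k}.$$
This also holds for $b\le1$, because $V_k(b)\le V_k(1)$.

Put $K=e^{D/c}$, so that $k=Ke^{-b/c}$. Since $\theta_+\le2D$, we obtain, uniformly over Blue's choices,
$$-K^{-1}\ln(1-V_k(b))\le\Psi(b)+o(1).$$
For $k=\lfloor Ke^{-b^*/c}\rfloor$, the left side tends to $\Psi(b^*)$ by Theorem 5(iii). Optimal choices therefore satisfy $\Psi(b)\to\Psi(b^*)$, which forces $b\to b^*$. ∎

## 6 Interpretation

### 6.1 Efficient strategies with scouts

Whatever the channel, the scout only needs to describe where the observed force ranks among the forces that Red tends to send. Blue answers with a quantile of Red's own distribution, or withdraws. The rule for transmitting ranks depends on the channel and on $B/R$, but not on Red's strategy.

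With $k$ words, this rule uses secret thresholds that are shifted together at random. For $B\ge R$, the very largest forces share a word with the very smallest, so Blue spends little on the battles that he loses.

### 6.2 The value of information

We can compare a scout with the budget that gives the same value without one.

- **Blue is heavily outnumbered.** The scout multiplies his strength by a factor between one and two. In the limit only the most convincing signal matters, however rarely it occurs.
- **The budgets are equal.** The factor is $1/(2\kappa)$. For $k$ reliable words it is $k$, so each bit doubles Blue's effective strength.
- **Blue heavily outnumbers Red.** For a finite channel, the effective ratio has order $b^\alpha$. If every two messages can be confused, the scout is worth only a bounded factor. One reliable bit squares the ratio, up to a constant.

For example, winning with probability $0.99$ requires $b=50$ without a scout. It requires $b=13$ with an exact report half of the time, and $b\approx4.5$ with one reliable yes-or-no answer.

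No single index ranks all scouts. The all-or-nothing scout with $u=0.9$ beats two reliable words at equal budgets, with values $0.95$ and $0.75$. For large $b$ the order is reversed, since Red's winning probabilities are asymptotic to $1/(200b)$ and $1/(6b^2)$.

## 7 Discussion

We reduced the game with an arbitrary channel to a problem about ranks and solved that problem for channels with a profile. We also identified the quantities that govern the value for weak, equal and strong budgets.

### 7.1 Discussion of the model and results

Blue's guarantees use a secret key and the ability to adjust the scout to Red's distribution. Theorem 4 shows that, with many small fields, a small first wave of scouts supplies the necessary knowledge. For sensors that cannot be adjusted, and under the stricter budget rule of Brethouwer et al., our results give upper bounds only.

For a channel without a profile we do not have a closed formula at every budget ratio. For finite channels, the linear programs of Section 3.1 approximate the value to any accuracy.

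### 7.2 Future work

It would be useful to know the best constant in Theorem 6(iii) for each finite channel, and the limiting value in Section 4 when only one wave is allowed. Exact values for fixed noisy sensors, such as one that detects each of Red's units independently, are also not settled here.
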